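# Invisible Image Watermarks Are Removable Beyond a Critical Radius and Provably Robust Within It

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. showed that noising and regenerating an image removes invisible watermarks, and asked whether such watermarks are necessarily fragile. We show that for every image distribution, the answer is governed by a critical radius $r(x)$ attached to each image. A single attack, of distortion about $(1+\varepsilon)r(x)$, removes every invisible watermark whose detector does not hold the original image. A single watermark, with a somewhat larger budget, survives every attack of distortion slightly below $r(x)$. This watermark preserves the image distribution, has arbitrarily small error rates, and resists computationally unbounded attackers. No independence, smoothness or mixing assumption is needed.

We also show that certified removal can miss the optimum by the largest possible factor. On some distributions of $n$-pixel images, all watermarks of size $\Delta$ are removable at distortion $O(\Delta)$, while any certified attack needs $\Omega(\Delta\sqrt n)$. For Markov random fields, we bound the critical radius on both sides by inpainting errors.

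## 1 Introduction

Providers of generative models mark their images with perturbations too small to see, and abusers try to erase these marks. Zhao et al. [1] gave the abusers a general method: add Gaussian noise to an embedding of the image, then reconstruct it. They certified that enough noise defeats every detector. They also asked where the contest between watermarks and attacks ends, and whether invisibility is fundamentally at odds with robustness.

Existing theory comes in two kinds. *Removal theorems* apply to general images but analyze one attack, so they do not show that its distortion is needed. *Capacity theorems* match attacks with watermarks, but for memoryless or Gaussian sources. Such sources lack the structure that a generative attacker exploits. This leaves the following question:

> *For an arbitrary image distribution, how far must an attacker move an image to remove every invisible watermark, and can one watermark force it to move that far?*

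We prove that the best attack and the best watermark meet, image by image. The minimax theorem alone gives much less. It says that when no attack removes all watermarks, some watermark keeps a small average advantage over guessing, such as 51% detection at a 50% false positive rate. We turn this advantage into near-certain detection at an arbitrarily small false positive rate, with almost no loss in the distortion tolerated.

Invisibility is what makes this possible. An invisible watermark can be embedded many times with fresh keys, because each later layer is only a small attack on the earlier ones. A generative restoration step after each layer makes the sequence of images a reversible Markov chain. Reversibility keeps the total perturbation of $m$ layers at order $\sqrt m$, while the evidence grows linearly in $m$. A minimum cut identifies the images on which that growth is guaranteed.

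Our contributions are:

- We prove that every image distribution has a critical radius, at which one universal attack and one watermark match up to a factor $1+\varepsilon$ and an additive term of the order of the watermark's size (Theorem 4.1).
- We prove that the certificate of [1] can overstate the cost of removal by a factor of order $\sqrt n$, whatever embedding, noise and generative model are used (Theorem 4.4).
- We give an explicit attack and an explicit watermark for Markov random fields, both governed by the inpainting error (Proposition 5.1).

The general theorem is information-theoretic. We do not claim an efficient algorithm for the critical radius.

## 2 Related Work and Background

### 2.1 Related Work

**Watermark removal.** The certificate in [1] compares the attacked watermarked image with the attacked original, one image at a time. Saberi et al. [2] bound detection after diffusion purification by a Wasserstein distance. Zhang et al. [3] remove watermarks by a random walk, assuming that it mixes. None of these results comes with a matching watermark.

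**Robust watermarking.** Moulin and O'Sullivan [4] and Cohen and Lapidoth [5] formulate watermarking as a game and determine its capacity for memoryless and Gaussian sources. Recent security and capacity results concern the latent space of a generator [6, 7]. Głuch et al. [8] use a minimax argument for watermarks of models. Combining several image watermarks has been studied empirically [9], and layered distribution-preserving watermarks are used for text [10]. We know of no earlier theorem that matches attacks and invisible watermarks for an arbitrary image distribution.

**Techniques.** Our passage from weak to strong robustness is in the spirit of Impagliazzo's hard-core lemma [11]. The concentration step is the forward–backward martingale decomposition of Lyons and Zheng [12], used in [13] to study Ball's Markov type. The lower bound in Theorem 4.4 adapts the fact that graphs of large girth can embed in Hilbert space while failing Property A [14, 15].

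### 2.2 Problem Setup

Images form a finite subset $\mathcal X$ of a Euclidean space, for example all 8-bit images of a given size. Distances may be taken between pixels or between feature vectors. The original image $X$ has an arbitrary law $\mu$ on $\mathcal X$. We write $\mathrm{TV}$ for total variation distance.

**Definition 2.1 (Invisible watermark).** An *embedder* is a possibly randomized map $x\mapsto x_w$ on $\mathcal X$. It is *$\Delta$-invisible* if $\|x_w-x\|\le\Delta$ always. A *scheme* consists of a random key, independent of $X$, together with an embedder and a detector $\mathsf{Detect}:\mathcal X\to\{0,1\}$ for each key.

A scheme is *$\alpha$-sound* if each fixed image is flagged with probability at most $\alpha$ over the key. It is *distribution-preserving* if $X_w\sim\mu$ when the key is averaged out.

Detectors are thus *blind*: they hold the key but not the original. This is the case for the schemes evaluated in [1].

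**Adversary's capabilities.** An *attack* is any randomized map $A:\mathcal X\to\mathcal X$, and its output is $Y=A(X_w)$. In robustness statements, $A$ may depend on $\mu$ and on the scheme, but not on the key. In removal statements, $A$ is fixed before the scheme is chosen.

**Adversary's objective.** The adversary wants to defeat the detector while keeping $\|Y-X\|$ small.

**Definition 2.2 (Universal removal).** An attack is a *$(\Delta,\varepsilon)$-remover* if there is a distribution $\lambda$ such that $\mathrm{TV}(\mathrm{law}(Y),\lambda)\le\varepsilon$ for every $\Delta$-invisible embedder.

The identity map is an embedder. So after such an attack, the Type I and Type II errors of any detector sum to at least $1-2\varepsilon$, for every key. Also, every $\alpha$-sound scheme has detection rate at most $\alpha+\varepsilon$.

**Definition 2.3 (Robustness).** A scheme is *$\delta$-robust within radius $\varrho(\cdot)$* if every attack satisfies
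$$\Pr\big[\|Y-X\|\le\varrho(X)\ \text{ and }\ \mathsf{Detect}(Y)=0\big]\le\delta .$$

## 3 The Proposed Stacked Watermark

We start from a weak $\Delta$-invisible scheme with key $k$, embedder $W_k$ and detector $T_k$. Its centered score is $g_k(y)=T_k(y)-\mathbb E_kT_k(y)$. Three operations strengthen it.

**Restore.** Let $R(\cdot\mid x')$ be the conditional law of $X$ given $W_k(X)=x'$, with the key averaged out. This is an ideal generative model trained to undo the watermark. We apply it as part of embedding. It moves the image by at most $\Delta$, so a robust signal survives it.

**Confine.** The weak scheme may work on only part of the distribution. We choose a set $H$, called a *core*, and reject moves that leave it. One *layer* sends $x\in H$ to $Z\sim R(\cdot\mid W_k(x))$ if $Z\in H$, and leaves $x$ unchanged otherwise.

**Stack.** We apply $m$ layers with independent keys and add their scores.

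The proof of Theorem 4.1 constructs a short list of cores, each with its own weak scheme. It assigns each image to at most one core containing it.

> **Algorithm 1: Stacked watermark** (parameters $m,\varepsilon,\Delta'$)
>
> *Key:* independent layer keys $k_1,\dots,k_m$ for each core.
>
> *Embedding $x$:*
> 1. If $x$ is assigned to a core, apply that core's $m$ layers, obtaining $x=X_0,X_1,\dots,X_m$. Otherwise put $X_m=x$.
> 2. Put $X^\sharp=X_m$ if $\|X_m-x\|\le\Delta'/2$, and $X^\sharp=x$ otherwise.
> 3. Output a sample from the conditional law of $X$ given $X^\sharp$, with the key averaged out.
>
> *Detecting $y$:* flag $y$ if $\sum_{i=1}^m g_{k_i}(y)\ge\varepsilon m/4$ for some core.

## 4 Theoretical Analysis

Proofs are in Appendix B. The letters $c$ and $C$ denote positive universal constants.

### 4.1 The Critical Radius

**Theorem 4.1.** *For every $\mu$, $\Delta>0$ and $\varepsilon\in(0,\frac12]$, there is a function $r:\mathcal X\to[0,\infty)$ with both of the following properties.*

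*(a) **Removal.** There is a $(\Delta,\varepsilon)$-remover such that, for every $\Delta$-invisible embedder,*
$$\Pr\big[\|Y-X\|\le(1+\varepsilon)\,r(X)+2\Delta\big]\ge1-\varepsilon .$$

*(b) **Robustness.** For all $\alpha,\delta\in(0,\frac12]$, there is an $\alpha$-sound, distribution-preserving, $\Delta'$-invisible scheme that is $\delta$-robust within radius $r(\cdot)-\Delta'$, where*
$$\Delta'\le\frac{C\Delta}{\varepsilon}\sqrt{\ln\frac{B}{\alpha\delta}\,\ln\frac B\delta},\qquad B=\frac1\varepsilon\ln\Big(e+\frac{\operatorname{diam}\mathcal X}{\Delta}\Big).$$

For images in $[0,1]^n$ and fixed $\Delta,\varepsilon,\alpha,\delta$, we have $\Delta'=O(\log\log n)$, whereas $r$ can be of order $\sqrt n$. The additive terms then matter only when $r$ is already comparable to the size of the watermark.

The radius does not depend on $\alpha$ or $\delta$. Higher confidence is paid for only through $\Delta'$.

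The two halves certify each other's optimality.

**Corollary 4.2.**

*(i) An attack that evades the scheme in (b) with probability $1-\eta$ has $\|Y-X\|>r(X)-\Delta'$ with probability at least $1-\eta-\delta$.*

*(ii) If any $\Delta$-invisible, $\alpha$-sound scheme is $\delta$-robust within radius $\varrho$, then $\varrho(X)<(1+\varepsilon)r(X)+2\Delta$ with probability at least $1-\alpha-\delta-2\varepsilon$.*

The same function $r$ also governs payloads and stronger attackers.

**Corollary 4.3.** *Replace $\alpha$ by $\alpha/(2^bN)$ and $\delta$ by $2^{-h}\delta$ in the formula for $\Delta'$. Then an $\alpha$-sound scheme with a counter can put a $b$-bit message in each of $N$ independent images. For each image, the probability that an attack stays within $r(X)-\Delta'$ and the detector fails to list its message is at most $\delta$. This holds even if the attacker sees all the other images with their originals, and receives $h$ yes/no answers from the detector.*

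### 4.2 Certified Removal Can Be Far from Optimal

The certificate of [1] requires $A(x)$ and $A(x_w)$ to be close in law for each fixed $x$. It therefore also defeats a detector that holds the original. This extra protection can be very expensive.

**Theorem 4.4.** *For all large $n$ there is a distribution $\mu$ on $\mathcal X=\{0,1,2\}^n$ such that the following hold with $\Delta=1$.*

*(a) For every $\varepsilon\in(0,1)$, some $(\Delta,\varepsilon)$-remover always has $\|Y-X\|\le C/\varepsilon$. Its reference law is $\lambda=\mu$.*

*(b) Let $A:\mathcal X\to\mathbb R^n$ be any randomized map with $\Pr[\|A(X)-X\|\le c\sqrt n]\ge0.99$. Then some deterministic $\Delta$-invisible embedder has $\mathrm{TV}(A(x),A(x_w))\ge0.4$ on a set of images of probability at least $1/3$.*

Gaussian pixel noise with $\sigma=\Delta$ achieves total variation below $0.39$ for every image, at distortion about $\Delta\sqrt n$. So the gap has the largest possible order. Part (b) covers every regeneration attack. Consequently, per-image certificates cannot establish Theorem 4.1(a) in general.

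## 5 Evaluation

We evaluate the radius analytically for a classical image model. Let the $n$ pixels form a square and take values in $\{0,\frac1q,\dots,1\}$. A *grid of spacing $s$* consists of the pixels whose row or column is congruent to a given offset modulo $s$. The other pixels form cells of size at most $s^2$.

Assume that the cells are independent given the grid pixels. This holds for nearest-neighbor Gibbs fields at every temperature. Let $\hat X=\mathbb E[X\mid\text{grid pixels}]$ be the inpainted image.

**Proposition 5.1.**

*(a) Let $\Delta^2\le\varepsilon s/(2q^2)$. Inpainting from a grid with uniformly random offset, then rounding, is a $(\Delta,\varepsilon)$-remover. With probability at least $1-\varepsilon$, its distortion is at most $\|X-\hat X\|+\sqrt n/(2q)$.*

*(b) Fix a grid and $\gamma,\alpha\in(0,1)$, and let $m=\lceil2\gamma^{-2}\ln(1/\alpha)\rceil$. There is an $\alpha$-sound, distribution-preserving, $s\sqrt m$-invisible scheme that is $\delta$-robust within radius*
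$$\|x-\hat x\|-\sqrt{6\gamma n}-2s\sqrt m,\qquad\text{where }\ \delta=\alpha+s^2(m^2+\gamma^{-2})/n .$$

By Corollary 4.2, the critical radius lies between the inpainting errors at two spacings, up to the stated terms. In particular, a watermark whose total norm does not grow with $n$ survives every attack that is appreciably more accurate than inpainting. Its detector is a plain linear correlator.

## 6 Conclusion

Invisible watermarks are not necessarily fragile. Every image distribution has a critical radius, with one attack that removes all watermarks beyond it and one watermark that survives all attacks within it. The radius can be comparable to the size of the watermark or to the size of the image. Per-image certificates can fail to tell these cases apart. Approximating the radius efficiently for trained generative models remains open.

## Appendix A: Additional Discussion in FAQ Style

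**Must $\Delta'$ exceed $\Delta$?** Yes. Take $\mu$ uniform on $\{0,1\}^n$, a small constant $\varepsilon$, and a large constant $\Delta$. Proposition 5.1(b) and Corollary 4.2(ii) give $r(X)\ge c\sqrt n$ for most images. Now flip each bit with a small constant probability $\eta$. Comparing likelihoods shows that an $\alpha$-sound, $\Delta'$-invisible scheme is detected with probability at most $\alpha\eta^{-\Delta'^2}$. So the growth of $\Delta'$ as $\sqrt{\ln(1/\alpha)}$ is necessary. We do not claim that the other factors are optimal.

**Is Euclidean distance essential?** No. Theorem 4.1 holds in every finite metric space with $\Delta'=4\Delta m=O(\Delta\varepsilon^{-2}\ln(B/\alpha\delta))$. The only change is to bound the displacement of $m$ layers by the triangle inequality.

**Must $\mu$ be known exactly?** Soundness does not depend on $\mu$. If the true law is at most $K\mu$, the failure probability in (b) is at most $K\delta$.

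**What about semantic watermarks?** The proof needs invisibility and distortion to be measured in the same metric, which may be a semantic one. It makes no claim when two unrelated metrics are used.

## Appendix B: Proofs of Technical Results

### B.1 Tools

Besides the minimax theorem and the Azuma–Hoeffding inequality, we use two known results.

**Gale's theorem [16].** Let $H$ be finite, let $\kappa\ge0$ be symmetric on $H\times H$, and let $\theta:H\to\mathbb R$. Suppose that $\theta(S)+\kappa(S,H\setminus S)\ge0$ for all $S\subseteq H$, where set arguments denote sums. Then there is an antisymmetric $F$ with $|F|\le\kappa$ and $\sum_wF(z,w)\le\theta(z)$ for all $z$.

**Pinelis's inequality [17].** If $f_1,\dots,f_m$ are martingale differences in a Hilbert space with $\|f_i\|\le K$, then
$$\Pr\Big[\max_l\Big\|\sum_{i\le l}f_i\Big\|\ge t\Big]\le2e^{-t^2/(2mK^2)}.$$

**Lemma B.1.** *Let $X_0,\dots,X_m$ be a stationary reversible Markov chain. Let $\psi$ be antisymmetric and Hilbert-valued, with $\|\psi(X_0,X_1)\|\le K$ almost surely. Put $\beta(z)=\mathbb E[\psi(X_0,X_1)\mid X_0=z]$. For $\Lambda\ge1$, with probability at least $1-4e^{-\Lambda}$, both*
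$$\Big\|\sum_{i=1}^m\beta(X_i)\Big\|\quad\text{and}\quad\max_{l\le m}\Big\|\sum_{i=1}^l\psi(X_{i-1},X_i)\Big\|$$
*are at most $6K\sqrt{m\Lambda}$.*

*Proof.* Put $f_i=\psi(X_{i-1},X_i)-\beta(X_{i-1})$ and $f'_i=\psi(X_i,X_{i-1})-\beta(X_i)$. The $f_i$ are martingale differences. By reversibility, so are $f'_m,\dots,f'_1$. All have norm at most $2K$. With probability at least $1-4e^{-\Lambda}$, all partial sums of both sequences have norm at most $t=2K\sqrt{2m\Lambda}$.

Antisymmetry gives
$$2\sum_{i=1}^m\beta(X_i)=-\sum_{i=1}^m(f_i+f'_i)+\beta(X_m)-\beta(X_0),$$
$$2\sum_{i=1}^l\psi(X_{i-1},X_i)=\sum_{i=1}^l(f_i-f'_i)-\beta(X_l)+\beta(X_0).$$
The sum $\sum_{i\le l}f'_i$ is a difference of two partial sums of the reversed sequence. So both quantities are at most $\frac32t+K\le6K\sqrt{m\Lambda}$. ∎

### B.2 Proof of Theorem 4.1

Let $\Omega$ be the support of $\mu$. Complements are taken in $\Omega$. Outside $\Omega$, set $r=0$ and let our embedder do nothing.

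Put $D_0=0$ and $D_j=2\Delta(1+\varepsilon)^{j-1}$ for $j\ge1$. Then $D_{j+1}\le(1+\varepsilon)D_j+2\Delta$ for all $j\ge0$. Let $L$ be the least $j\ge1$ with $D_j\ge\operatorname{diam}\mathcal X$, so that $L\le3B$.

We maintain a level function $\ell:\Omega\to\{0,\dots,L-1\}$, initially zero, and raise it in rounds. At the end we set $r(x)=D_{\ell(x)}$.

**Step 1: A remover or a weak scheme.** In the current round, define
$$u(x,y)=\mathbf 1\{\|y-x\|>D_{\ell(x)+1}\}.$$
Consider the following zero-sum game. The attacker picks an attack $A$ and a distribution $\lambda$. The defender picks a deterministic $\Delta$-invisible $W$ and a test $T:\mathcal X\to\{0,1\}$. With $Y=A(W(X))$, the defender receives
$$\mathbb E[T(Y)+u(X,Y)]-\mathbb E_\lambda T .$$
The defender has finitely many choices, and the payoff is affine on the compact convex set of pairs $(A,\lambda)$. So the minimax theorem applies.

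Suppose the value is at most $\varepsilon$. Maximizing over $T$ shows that some $(A,\lambda)$ satisfies
$$\mathrm{TV}(\mathrm{law}(Y),\lambda)+\Pr[u(X,Y)=1]\le\varepsilon$$
for all $W$. By convexity this extends to randomized embedders. Part (a) then holds, and we stop.

Otherwise there is a random key $k=(W_k,T_k)$ whose expected payoff exceeds $\varepsilon$ against every $(A,\lambda)$. Let $g_k=T_k-\mathbb E_kT_k$. Taking $\lambda$ to be the key-averaged law of $Y$ gives
$$\mathbb E[g_k(Y)+u(X,Y)]>\varepsilon\qquad\text{for every attack }A.\tag{1}$$

**Step 2: Restoration.** Let $Z\sim R(\cdot\mid W_k(X))$ as in Section 3. Given $W_k(X)$, the images $X$ and $Z$ are independent and identically distributed. Hence $\pi(x,z)=\Pr[X=x,Z=z]$ is symmetric and has marginals $\mu$. It is supported on pairs at distance at most $2\Delta$.

Define the margin
$$a(z)=\min_{y\in\mathcal X}\mathbb E[g_k(y)+u(X,y)\mid Z=z].$$
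Apply (1) to the attack that samples $Z$ and outputs the minimizing $y$. This gives $\mathbb E_\mu a>\varepsilon$. Also $a\le1$, because $u(X,Z)=0$ and we may take $y=z$.

**Step 3: Choosing cores.** For $1\le j\le L+1$, put $p_j(z)=\mathbf 1\{\ell(z)\le j-2\}$. The definition of $u$ gives
$$u(x,y)\le p_j(x)\qquad\text{whenever }\|y-x\|\le D_j.\tag{2}$$
Let $H_j\subseteq\Omega$ maximize
$$\Psi_j(H)=\sum_{z\in H}\mu(z)\Big[a(z)-p_j(z)-\frac\varepsilon2\Big]-3\pi(H,H^c).$$
Since $p_1=0$, we have $\Psi_1(H_1)\ge\Psi_1(\Omega)>\varepsilon/2$. Since $p_{L+1}=1$ and $a\le1$, we have $\Psi_{L+1}(H_{L+1})\le0$. Moreover,
$$\Psi_{j+1}(H_{j+1})\ge\Psi_{j+1}(H_j)=\Psi_j(H_j)-\mu(H_j\cap\{\ell=j-1\}).$$
Telescoping yields
$$\sum_{j=1}^L\mu(H_j\cap\{\ell=j-1\})>\frac\varepsilon2 .\tag{3}$$

**Step 4: The margin on a core.** Fix a nonempty $H=H_j$ with $j\le L$. Let $X_0\sim\mu(\cdot\mid H)$, and obtain $X_1$ by one layer with key $k$. For $x,z\in H$,
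$$\mu(H)\Pr[X_0=x,X_1=z]=\pi(x,z)+\mathbf 1\{x=z\}\,\pi(z,H^c).$$
This is symmetric, so the layer is stationary and reversible.

Fix $y$, and write $G=g_k(y)+u(X,y)\in[-1,2]$ in the experiment of Step 2. For $z\in H$,
$$\begin{aligned}
\mu(z)\,\mathbb E[g_k(y)+u(X_0,y)\mid X_1=z]
&=\mathbb E[G;Z=z]-\mathbb E[G;Z=z,X\notin H]+\mathbb E[G;X=z,Z\notin H]\\
&\ge\mu(z)a(z)-3\pi(z,H^c).
\end{aligned}\tag{4}$$

Put $\theta(z)=\mu(z)[a(z)-p_j(z)-\varepsilon/2]-3\pi(z,H^c)$. By maximality of $H$, every $S\subseteq H$ satisfies
$$0\le\Psi_j(H)-\Psi_j(H\setminus S)=\theta(S)+3\pi(S,H\setminus S).$$
Gale's theorem gives an antisymmetric $\psi:H\times H\to[-3,3]$ with $\sum_{w\in H}\pi(z,w)\psi(z,w)\le\theta(z)$. The left side equals $\mu(z)\beta(z)$, where $\beta(z)=\mathbb E[\psi(X_0,X_1)\mid X_0=z]$. Substituting into (4), we get for all $y\in\mathcal X$ and $z\in H$
$$\mathbb E[g_k(y)+u(X_0,y)\mid X_1=z]\ \ge\ \frac\varepsilon2+p_j(z)+\beta(z).\tag{5}$$

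This forces $H_L=\varnothing$. Otherwise, average (5) over $z$ with $y$ fixed. We have $\mathbb Eg_k(y)=0$, and $\mathbb E\beta(X_1)=0$ by antisymmetry. Since $D_L\ge\operatorname{diam}\mathcal X$, (2) gives $\mathbb Eu(X_0,y)\le\mathbb Ep_L(X_0)=\mathbb Ep_L(X_1)$. Together these give $0\ge\varepsilon/2$, a contradiction.

End the round by raising each $x\in H_j\cap\{\ell=j-1\}$ to level $j$ and assigning it to the core $H_j$. This replaces any earlier assignment of $x$. Levels stay below $L$, and by (3), $\mathbb E_\mu\ell$ grows by more than $\varepsilon/2$.

So the process stops after fewer than $2L/\varepsilon$ rounds, having created at most $J=2L^2/\varepsilon\le18B^3$ cores. This defines $r$ and proves (a).

**Step 5: Stacking on one core.** Set
$$\Lambda=\ln\frac{9J}\delta,\qquad m=\Big\lceil\frac{8000}{\varepsilon^2}\ln\frac{9J}{\alpha\delta}\Big\rceil,\qquad\Delta'=24\Delta\sqrt{m\Lambda}.$$
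This $\Delta'$ satisfies the stated bound.

Fix a core $H=H_j$, with $u,p_j,g,\beta$ taken from the round that created it. Start at $X_0\sim\mu(\cdot\mid H)$ and apply $m$ layers with independent keys. Let $Y$ be any function of $X_m$ and independent randomness $\omega$.

We reveal the layers in reverse order. Let
$$\mathcal F_i=\sigma(\omega,X_i,\dots,X_m,k_{i+1},\dots,k_m).$$
Then $Y$ is $\mathcal F_i$-measurable for every $i$. By the Markov property, the law of $(X_{i-1},k_i)$ given $\mathcal F_i$ is its law given $X_i$. The variable $G_i=g_{k_i}(Y)+u(X_{i-1},Y)$ lies in $[-1,2]$ and is $\mathcal F_{i-1}$-measurable. By (5),
$$\mathbb E[G_i\mid\mathcal F_i]\ge\varepsilon/2+p_j(X_i)+\beta(X_i).$$

With probability at least $1-9e^{-\Lambda}$, the following three bounds hold.

1. $\sum_i(G_i-\mathbb E[G_i\mid\mathcal F_i])\ge-3\sqrt{m\Lambda}$, by Azuma–Hoeffding.
2. $\sum_i\beta(X_i)\ge-18\sqrt{m\Lambda}$, by Lemma B.1 with $K=3$.
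3. $\max_i\|X_i-X_0\|\le\Delta'/2$, by Lemma B.1 for the function $(x,z)\mapsto z-x$ with $K=2\Delta$.

Suppose that they hold and that $\|Y-X_0\|\le D_j-\Delta'$. Then $Y$ is within $D_j$ of every $X_i$, so (2) gives $u(X_{i-1},Y)\le p_j(X_{i-1})$. The $p_j$ terms telescope, and
$$\sum_{i=1}^m g_{k_i}(Y)\ \ge\ \frac{\varepsilon m}2+p_j(X_m)-p_j(X_0)-21\sqrt{m\Lambda}\ \ge\ \frac{\varepsilon m}2-22\sqrt{m\Lambda}\ \ge\ \frac{\varepsilon m}4 .\tag{6}$$

**Step 6: The full scheme.** We use Algorithm 1 and check its properties.

*Invisibility and distribution.* Both $X$ and the posterior sample $X_w$ lie within $\Delta'/2$ of $X^\sharp$, and they have the same law.

*Soundness.* For a fixed $y$ and a fixed core, the $g_{k_i}(y)$ are independent and centered, and each ranges over an interval of length $1$. By Hoeffding's inequality and a union bound, $y$ is flagged with probability at most $Je^{-\varepsilon^2m/8}\le\alpha$.

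*Robustness.* Fix an attack. Let $A'$ be step 3 of the embedder followed by this attack, extended arbitrarily where the posterior is undefined. It is a randomized map that does not use the key.

For each core $H$ containing $X$, imagine running its stack from $X$ and applying $A'$ to the endpoint. Given $X\in H$, this is the experiment of Step 5. So the probability that one of the three bounds fails for some core containing $X$ is at most $9Je^{-\Lambda}=\delta$.

Suppose that none fails. If $X$ is assigned to $H_j$, then $r(X)=D_j$, and the third bound gives $X^\sharp=X_m$. The real experiment therefore coincides with the imagined one for this core. By (6), $Y$ is flagged whenever $\|Y-X\|\le r(X)-\Delta'$. If $X$ is unassigned, then $r(X)=0$ and this inequality cannot hold. This proves (b). ∎

### B.3 Proofs of the Corollaries

*Corollary 4.2.* Part (i) follows from Definition 2.3. For (ii), run the remover of Theorem 4.1(a). The detector misses with probability at least $1-\alpha-\varepsilon$. Hence $\|Y-X\|>\varrho(X)$ with probability at least $1-\alpha-\varepsilon-\delta$. Intersect this event with the distortion bound in (a). ∎

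*Corollary 4.3.* Use an independent copy of the scheme for each message and each counter value. The detector lists the messages of all copies that flag its input. Soundness follows by a union bound.

The other images and their keys are independent of the target image and its key, so they count as attacker randomness. Hard-wiring each of the $2^h$ answer strings gives $2^h$ attacks that do not use the target's key. The real output is one of their outputs, and a union bound finishes the proof. ∎

### B.4 Proof of Theorem 4.4

**The distribution.** Call two points of $\{0,2\}^n$ adjacent if they differ in one coordinate. Put $d=10^5$, $M=1.1d$ and $g=\lfloor n/(2d^2)\rfloor$. We find a nonempty set $S$ whose induced graph has maximum degree at most $M$, at least $0.49d|S|$ edges, and no cycle of length at most $2g$.

Let $V$ contain each point independently with probability $p=d/n$. The expected number of edges is $\frac d2\mathbb E|V|$. Given that an edge is present, Chebyshev's inequality shows that each endpoint has degree above $M$ with probability at most $100/d$. So deleting all such vertices removes at most a $0.002$ fraction of the expected edges.

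A closed walk flips each coordinate an even number of times, so its steps can be paired. Thus a point lies on at most $(2l-1)!!\,n^l\le(l\,n)^l$ cycles of length $2l$. Given that the point is in $V$, its probability of lying on a cycle in $V$ of length at most $2g$ is at most
$$\sum_{l=2}^g(l\,n)^lp^{2l-1}=\frac nd\sum_{l=2}^g\Big(\frac{ld^2}n\Big)^l\le\frac{d^3}n\sum_{l\ge2}l^22^{2-l}=o(1).$$
Deleting these vertices next removes $o(\mathbb E|V|)$ further edges in expectation. For large $n$, some outcome therefore retains more than $0.49d|V|$ edges. Let $S$ be its remaining vertices, and let $\mu$ be uniform on $S$.

**Proof of (a).** The attack first moves to a nearest point $Z\in S$. Then $\|Z-X\|\le2$, so $Z$ is $X$ or a neighbor of $X$. It then takes $t=\lceil2M/\varepsilon^2\rceil$ steps of the walk $P$ that moves to each neighbor with probability $1/(2M)$ and otherwise stays. At most $t+1$ coordinates change, so $\|Y-X\|\le2\sqrt{t+1}\le C/\varepsilon$.

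The matrix $P$ is symmetric with spectrum in $[0,1]$. Let $T:S\to[0,1]$ and $F=P^tT$. Since $\tau^{2t}(1-\tau)\le1/(2t)$ on $[0,1]$,
$$\sum_{\text{edges }xz}(F(x)-F(z))^2=2M\langle F,(I-P)F\rangle\le M|S|/t .$$
Consequently, for every embedder,
$$|\mathbb EF(Z)-\mathbb EF(X)|^2\le\frac1{|S|}\sum_{x\in S}\sum_{z\sim x}(F(x)-F(z))^2\le\frac{2M}t\le\varepsilon^2 .$$
Here $\mathbb EF(Z)=\mathbb ET(Y)$ and $\mathbb EF(X)=\mathbb E_\mu T$. So $\mathrm{TV}(\mathrm{law}(Y),\mu)\le\varepsilon$.

**Proof of (b).** A subset of $S$ inside a ball of radius $c\sqrt n$ has Hamming diameter at most $c^2n$. For small $c$ and large $n$, it has fewer than $2^g$ points. A graph with minimum degree at least $3$ and no cycle of length at most $2g$ has at least $2^g$ vertices. So every nonempty such subset induces a graph with a vertex of degree at most $2$. Deleting these vertices one at a time shows that the subset spans at most twice as many edges as it has points.

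Let $f_x$ be the density of $A(x)$ with respect to a common dominating measure. Put $\tilde f_x(y)=f_x(y)\mathbf 1\{\|y-x\|\le c\sqrt n\}$. Apply the edge bound to $\{x:\tilde f_x(y)>\tau\}$ and integrate over $\tau>0$:
$$\sum_{\text{edges }xz}\min(\tilde f_x(y),\tilde f_z(y))\le2\sum_{x\in S}\tilde f_x(y).$$
Now integrate over $y$. The truncation removed total mass at most $0.01|S|$, and degrees are at most $M$. Hence
$$\sum_{\text{edges }xz}\big(1-\mathrm{TV}(A(x),A(z))\big)\le2|S|+0.01M|S|\le0.012d|S| .$$

Call $x$ *safe* if $\mathrm{TV}(A(x),A(x'))<0.4$ for all $x'\in\mathcal X$ within distance $1$. Two adjacent safe points have total variation below $0.8$, by comparison with their midpoint. So at most $0.06d|S|$ edges join safe points.

At least $0.43d|S|$ edges therefore touch an unsafe point, and there are at least $0.43d|S|/M>|S|/3$ unsafe points. The embedder sends each of them to a witnessing $x'$. ∎

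### B.5 Proof of Proposition 5.1

**(a)** The watermark changes at most $q^2\Delta^2$ pixels. Each lies on the random grid with probability at most $2/s$. So with probability at least $1-\varepsilon$, the output is the rounding of $\hat X$, whose law does not depend on the embedder. Rounding costs at most $\sqrt n/(2q)$.

**(b)** The key consists of independent uniform pixels $i_1,\dots,i_m$ and independent uniform signs $\xi_1,\dots,\xi_m$. Write $v(x)=x-\hat x$, which vanishes on the grid.

If two of the $i_t$ lie in one cell, the embedder does nothing. This collision has probability at most $m^2s^2/n$. Otherwise, for each $i_t$ off the grid, it redraws the cell of $i_t$ from its conditional law reweighted by $1+\xi_tv_{i_t}$. This weight is nonnegative and has conditional mean $1$. At most $ms^2$ pixels change.

The detector flags $y$ if $\frac1m\sum_t\xi_ty_{i_t}\ge\gamma$. By Hoeffding's inequality, its false positive rate is at most $e^{-\gamma^2m/2}\le\alpha$.

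Given collision-free positions, $(X_w,\xi)$ has density $\prod_t(1+\xi_tv_{i_t}(X_w))$ with respect to the product of $\mu$ and the uniform law on signs. So $X_w\sim\mu$ independently of the positions. Given $X_w$ and the positions, the signs are independent with means $v_{i_t}$, where $v=v(X_w)$.

Consider the experiment in which the signs are drawn in this way even after a collision. It differs from the real one with probability at most $m^2s^2/n$. In it, given $(X_w,Y)$, the terms $\xi_tY_{i_t}$ are independent, lie in $[-1,1]$, and have mean $\langle v,Y\rangle/n$. Moreover,
$$\langle v,Y\rangle=\langle v,\hat X\rangle+\|v\|^2+\langle v,Y-X_w\rangle\ge\langle v,\hat X\rangle+\tfrac12\big(\|v\|^2-\|Y-X_w\|^2\big).$$

Given the grid pixels, $\langle v,\hat X\rangle$ is a sum of independent centered cell terms, with total variance at most $s^2n$. So it is at least $-\gamma n$, except with probability $s^2/(\gamma^2n)$.

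If $Y$ is within the stated radius of $X$, then $\|Y-X_w\|\le\|v\|-\sqrt{6\gamma n}$. This gives $\|v\|^2-\|Y-X_w\|^2\ge6\gamma n$, so the mean is at least $2\gamma$. By Hoeffding's inequality, the detector then misses with probability at most $\alpha$. Adding the three error probabilities gives $\delta$. ∎
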